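# Sequent Proofs, Dialogue Counts, and the Cost of the Passive Voice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Catta, Moot and Retoré turn proofs in a cut-free classical sequent calculus, GKK, into winning strategies for a dialogue game. We determine exactly how many dialogues such a strategy needs in the worst case. For first-order formulas having a proof with $n$ axioms, the answer is the maximum of $k_1+k_1k_2+\dots+k_1\cdots k_r$ over positive integers with sum $n$. For propositional formulas it is the maximum of $k_1\cdots k_r$. Both are of order $3^{n/3}$. We then consider valid entailments with $n$ premises in a fragment of English with five sentence patterns. All of them have GKK proofs of exponential height. In the worst case, however, they need dialogues of doubly exponential length and strategies with triply exponentially many dialogues. These bounds are tight, and both drop by exactly one exponential when verbs are restricted to the active voice.

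## 1 Introduction

On an inferentialist view, speakers display their understanding of a sentence by arguing for it against a critic. Catta, Moot and Retoré [3] give this idea a formal shape. They define dialogue games for classical first-order logic and prove them complete by reordering the inferences of a sequent calculus proof, extending work of Herbelin [6]. They then answer textual entailment questions by exhibiting winning strategies. Their strategies are small, and one may hope for a stronger completeness theorem in which a small proof always gives a small strategy. We show precisely how far such a strengthening can go.

The main obstacle is the rule that the proponent may assert an atom only after the opponent has done so. It makes him reason forwards from her concessions, and the direction of reasoning is known to affect proof size. Liang and Miller [7] give focused proofs that are exponential or linear according to the polarity of atoms, although there it is backward reasoning that is expensive. In description logic, Motik, Shearer and Horrocks [9] exhibit hypertableau runs with doubly exponentially many individuals. Alrabbaa et al. [1, Lemma 11] prove a doubly exponential lower bound for proofs over universal models of Horn ontologies. Our long dialogues use the same device of an exponentially deep binary tree. The bounds of Clairambault [4] and Aschieri [2] concern a different quantity, the length of the interaction between two given strategies.

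We add two results to this work.

- We find the exact worst-case number of dialogues in a smallest winning strategy, for every number of axioms in a GKK proof. The completeness proof of [3] gives no bound.
- We give a fragment of English whose worst-case dialogical cost is a full exponential above its worst-case cost in the sequent calculus, with matching upper and lower bounds. Two passive sentences suffice to produce the gap.

Section 2 fixes the games and the calculus. Section 3 proves the exact bound. Section 4 treats textual entailment.

## 2 Dialogical Logic

### 2.1 Games

Formulas are built with $\wedge,\vee,\Rightarrow,\forall,\exists$ and are taken up to renaming of bound variables. As in [3], $\neg A$ abbreviates $A\Rightarrow\bot$, where $\bot$ is an atom. Assertions are attacked and defended as follows.

| Assertion | The attacker | The defender asserts |
|---|---|---|
| $A\Rightarrow B$ | asserts $A$ | $B$ |
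| $A_1\wedge A_2$ | picks $i$ | $A_i$ |
| $A_1\vee A_2$ | asks for a disjunct | $A_1$ or $A_2$ |
| $\forall xA$ | picks a term $t$ | $A[t/x]$ |
| $\exists xA$ | asks for a witness | some $A[t/x]$ |

The proponent **P** opens a game for $F$ by asserting $F$, and then alternates with the opponent **O**. She must reply to the move just made, while he may reply to any of her earlier moves. He may not give the same defence twice to the same attack. He also obeys the *formal rule*: he asserts an atom only if she has already asserted it.

**P** wins when **O** has no reply. This happens exactly when he has asserted an atom as a defence.

### 2.2 Strategies

A *strategy* is a tree of games with one move at each turn of **P** and all replies at each turn of **O**. When **O** has to pick a term, only the first unused variable is considered. Strategies obey the *no-delay rule*: an attack by **O** on an existential formula is answered at once.

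We call the maximal games of a strategy its *dialogues*. The strategy is *winning* if all its dialogues are finite and won by **P**. Its *length* is the largest number of moves in a dialogue.

These are the definitions of [3], with two points made explicit. Only maximal games have to be won. Also, **O** keeps the option of defending an implication whatever the form of its antecedent.

### 2.3 Derivations

GKK is a two-sided, cut-free sequent calculus with shared contexts and axioms $\Gamma,a\vdash a,\Delta$ for atomic $a$. Its logical rules are the usual ones. The left rules and $\exists R$ retain their principal formula, and $\vee R$ produces both disjuncts. In particular, $\Rightarrow L$ is

$$\frac{\Gamma,A\Rightarrow B\vdash A,\Delta\qquad \Gamma,A\Rightarrow B,B\vdash\Delta}{\Gamma,A\Rightarrow B\vdash\Delta}.$$

A proof of $F$ is a derivation tree with root $\vdash F$. Its *size* is its number of nodes.

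## 3 The Exact Number of Dialogues

Letting $(k_1,\dots,k_r)$ range over the sequences of positive integers with sum $n$, put

$$M(n)=\max\,k_1\cdots k_r,\qquad G(n)=\max\,(k_1+k_1k_2+\dots+k_1\cdots k_r).$$

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| $M(n)$ | 1 | 2 | 3 | 4 | 6 | 9 | 12 | 18 | 27 | 36 |
| $G(n)$ | 1 | 2 | 4 | 6 | 10 | 15 | 22 | 33 | 48 | 69 |

The numbers $M(n)$ are those of Moon and Moser [8]. Since $k\le3^{k/3}$ for every positive integer $k$, we have $3^{\lfloor n/3\rfloor}\le M(n)\le G(n)<4\cdot3^{n/3}$.

A *bare existential* is a formula $\exists x_1\dots\exists x_k\,a$ with $k\ge1$ and $a$ atomic.

**Proposition 1.** *Suppose that $F$ has a GKK proof of size $N$ with $n$ axioms. Let $q$ be the length of the longest block of consecutive existential quantifiers in $F$.*

1. *$F$ has a winning strategy with at most $G(n)$ dialogues and of length at most $2(q+1)N$. If no implication in $F$ has a bare existential as antecedent, $G(n)$ can be replaced by $M(n)$.*
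2. *For every $n\ge1$, some first-order formula with an $n$-axiom proof has no winning strategy with fewer than $G(n)$ dialogues. Some propositional formula with an $n$-axiom proof has none with fewer than $M(n)$.*

For the first part we pass through derivations whose inferences are instructions for **P**, in the spirit of the calculi in [5, 6].

### 3.1 Claims and Plans

Until the end of Section 3.3, sequents outside GKK are pairs of finite sets, and every premise contains its conclusion.

Write a formula as $A=\exists x_1\dots\exists x_kB$, with $k\ge0$ and $B$ not existential. A *claim* of $A$ instantiates these quantifiers one at a time, giving formulas $A=A_0,A_1,\dots,A_k$. We call $A_k$ its *core*. The *outcomes* of the claim at $\Gamma\vdash\Delta$ are as follows.

| Core | Outcomes |
|---|---|
| an atom, which must belong to $\Gamma$ | none |
| $B_1\wedge B_2$ | $\Gamma\vdash B_1,\Delta$ and $\Gamma\vdash B_2,\Delta$ |
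| $B_1\vee B_2$ | $\Gamma\vdash B_1,B_2,\Delta$ |
| $B_1\Rightarrow B_2$ | $\Gamma,B_1\vdash B_2,\Delta$ |
| $\forall xB_1$ | $\Gamma\vdash B_1[y/x],\Delta$, with $y$ fresh for the sequent and the claim |

The number of outcomes depends only on $A$. We consider four kinds of inference with conclusion $\Gamma\vdash\Delta$.

- **Claim.** The premises are the outcomes of a claim of some $A\in\Delta$.
- **Left.** This is a left rule of GKK for $\wedge,\vee,\forall$ or $\exists$.
- **Imp.** This is the rule $\Rightarrow L$ of GKK.
- **Attack.** For some $A\Rightarrow B\in\Gamma$, the premises are the outcomes of a claim of $A$ at $\Gamma\vdash A,\Delta$, together with $\Gamma,B\vdash\Delta$.

**Definition 1.** A *block derivation* uses Claim, Left and Imp. A *plan* uses Claim, Left and Attack.

In both, the leaves are the Claim inferences with an atomic core. Both can be weakened without changing their shape, after renaming eigenvariables.

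For a plan we use three parameters:

- $\ell$ is the number of leaves;
- $d$ is the number of Attack inferences whose antecedent is a bare existential;
- $c$ is the largest number of pairwise incomparable nodes that each have at least two premises.

Observe that $2c\le\ell$.

### 3.2 From Plans to Strategies

**Lemma 1.** *A plan for $\vdash F$ with at most $h$ nodes on each branch yields a winning strategy with at most $\ell+d$ dialogues and of length at most $2(q+1)h$.*

*Proof.* Call a formula *open* if it is a defence against some earlier attack by **O**. At the start, $F$ counts as open. Call a formula *challenged* if **P** has asserted it and **O** has attacked that assertion.

**P** walks up the plan. On passing an eigenvariable, he assigns to it the variable picked by **O**, and he reads all formulas under the resulting substitution. By the eigenvariable condition, this does not alter the formulas already in the sequent. At $\Gamma\vdash\Delta$ he maintains the following invariant: **O** has asserted every member of $\Gamma$, and every member of $\Delta$ is open or challenged.

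At a Left inference he makes the corresponding attack. Her defence selects a premise.

At a Claim inference with formulas $A_0,\dots,A_k$ there are two cases.

- If $A_k$ is already challenged, he makes no move. Her earlier attack selects an outcome that satisfies the invariant.
- Otherwise, let $i$ be least such that none of $A_i,\dots,A_k$ is challenged. Then $A_i$ is open, by the invariant if $i=0$ and because $A_{i-1}$ is challenged if $i>0$. He asserts $A_i,\dots,A_k$ as successive defences, answering each request for a witness at once. None of these is a repetition, since any earlier defence was challenged or ended the game. If $A_k$ is atomic, it lies in $\Gamma$ and he wins. If not, her attack on $A_k$ selects an outcome.

At an Attack inference he attacks $A\Rightarrow B$ by asserting $A_0$. This respects the formal rule, because an atomic core lies in $\Gamma$. If she defends, he goes to $\Gamma,B\vdash\Delta$. If she counterattacks, $A$ becomes challenged, and he continues with $A_1,\dots,A_k$ as defences against her new attacks. Either her attack on $A_k$ selects an outcome, or $A$ is a bare existential and he wins on the spot.

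Every dialogue thus ends at a leaf or at one of the $d$ special inferences. Different dialogues end at different nodes, since different replies send **P** different ways. He makes at most $q+1$ moves per node. ∎

### 3.3 From Derivations to Plans

**Lemma 2.** *A GKK proof of $F$ of size $N$ with $n$ axioms yields a block derivation of $\vdash F$ with at most $N$ nodes and with $n$ leaves.*

*Proof.* Rename the eigenvariables so that each occurs only above its own inference. Proceed from the root, retaining all formulas and skipping the $\exists R$ inferences. Each formula on the right of an original sequent is then obtained from a formula on the right of the new sequent by instantiating zero or more leading existential quantifiers. Hence every remaining right inference, and every axiom, becomes a Claim. The left inferences are unchanged. ∎

It remains to remove Imp. For atomic antecedents we use the familiar operation of grafting copies of one subproof onto the leaves of another; compare the conversion to hypertableaux in [11]. The exact count needs a separate treatment of the other antecedents and a stronger induction hypothesis.

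Let $\varepsilon=1$ if some antecedent in $F$ is a bare existential, and $\varepsilon=0$ otherwise. For real $y\ge1$ put

$$\Phi(n,y)=\max\big(\varepsilon(k_1+k_1k_2+\dots+k_1\cdots k_{r-1})+k_1\cdots k_r\,y\big),$$

over the same sequences as before. Thus $\Phi(n,1)$ is $G(n)$ if $\varepsilon=1$ and $M(n)$ if $\varepsilon=0$. By taking $r=1$, increasing $k_r$, and concatenating two sequences, we get respectively

$$ny\le\Phi(n,y),\qquad \Phi(n,y)+y\le\Phi(n+1,y),\qquad \Phi\big(m,\varepsilon+\Phi(n,y)\big)\le\Phi(m+n,y).$$

In particular $2\Phi(n,y)\le\Phi(n+2,y)$. Also, $\Phi$ is increasing in both arguments.

To a plan we attach the functions

$$\alpha(y)=d+\ell y,\qquad \beta(y)=d+(\ell+c)y.$$

**Lemma 3.** *A block derivation made of subformulas of $F$, with $N$ nodes and $n$ leaves, can be turned into a plan for the same sequent with at most $N$ nodes on each branch, such that for all $y\ge1$*

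$$\alpha(y)\le\Phi(n,y)\qquad\text{and}\qquad\beta(y)\le\Phi(n+1,y).$$

*Proof.* We use induction on the derivation. If $n=1$, the derivation contains no Imp and we leave it unchanged. Then $\alpha(y)=\beta(y)=y$. An inference with one premise changes none of $\ell,c,d$.

Suppose that the last inference has two premises, whose derivations have $n_1$ and $n_2$ leaves. Let $T_1,T_2$ be the plans given by the induction hypothesis, and index their parameters accordingly. If the inference is Imp on $A\Rightarrow B$, let $T_1$ be the plan for $\Gamma\vdash A,\Delta$ and $T_2$ the plan for $\Gamma,B\vdash\Delta$.

*Case 1: the inference is not Imp, or claims of $A$ have one outcome.* In the first situation we keep the inference. In the second we replace it by an Attack with arbitrary terms. Its single outcome contains $\Gamma\vdash A,\Delta$ and is derived by weakening $T_1$.

Either way, $\alpha=\alpha_1+\alpha_2$ and $c=\max(1,c_1+c_2)$. These expressions are symmetric, so assume $n_1\ge n_2$. Then $\alpha(y)$ is at most $\Phi(n_1,y)+y$ if $n_2=1$, and at most $2\Phi(n_1,y)$ if $n_2\ge2$. In each case $\alpha(y)\le\Phi(n,y)$.

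If $c=1$, then $\beta(y)=\alpha(y)+y\le\Phi(n+1,y)$. Otherwise $\beta=\beta_1+\beta_2$, and the two estimates just given apply with $n_1+1$ in place of $n_1$.

In the remaining cases we postpone the attack. On each branch of $T_1$, take the lowest Claim inference on $A$, if there is one. Turn it into an Attack on $A\Rightarrow B$, and derive the new premise by a weakened copy of $T_2$. Now remove the added $A$ from the root. Only Claim inferences on $A$ need its presence on the right, and those that remain lie above an Attack that has supplied it. We obtain a plan for $\Gamma\vdash\Delta$.

*Case 2: claims of $A$ have no outcome.* The modified nodes are leaves of $T_1$. Each contributed $y$ to $\alpha_1(y)$ and now contributes at most $\varepsilon+\alpha_2(y)$, which is at least $y$. So

$$\alpha(y)\le\alpha_1(\varepsilon+\alpha_2(y))\le\Phi(n,y).$$

If $c_2=0$, then $c=c_1$, and $\beta(y)\le\beta_1(\varepsilon+\alpha_2(y))\le\Phi(n+1,y)$.

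If $c_2\ge1$, then $c\le\ell_1c_2$. Indeed, given incomparable branching nodes, charge those in a copy of $T_2$ to the leaf that carries the copy, and charge each of the others to some leaf of $T_1$ above it. No leaf is charged more than $c_2$ times. Hence $\beta(y)\le\alpha_1(\varepsilon+\beta_2(y))\le\Phi(n+1,y)$.

*Case 3: claims of $A$ have two outcomes.* The modified nodes are incomparable branching nodes. Their number $j$ therefore satisfies $j\le c_1\le\ell_1/2$. We have $\alpha=\alpha_1+j\alpha_2$ and $\beta\le\beta_1+j\beta_2$.

If $n_2=1$, then

$$\alpha(y)\le\beta_1(y)\le\Phi(n,y),\qquad \beta(y)\le d_1+(\ell_1+2c_1)y\le\alpha_1(2y)\le\Phi(n_1+2,y).$$

If $n_2\ge2$, then $2y\le\Phi(n_2,y)$ and $3y\le\Phi(n_2+1,y)$. Consequently

$$\alpha(y)\le\alpha_1\!\left(\tfrac{2y+\alpha_2(y)}2\right)\le\alpha_1(\Phi(n_2,y))\le\Phi(n,y),$$

$$\beta(y)\le\alpha_1\!\left(\tfrac{3y+\beta_2(y)}2\right)\le\alpha_1(\Phi(n_2+1,y))\le\Phi(n+1,y).$$

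In all three cases, a branch uses at most one new node, part of one branch of $T_1$, and one branch of $T_2$. This gives the bound $N$. ∎

Lemmas 2, 3 and 1, with $y=1$, prove the first part of Proposition 1.

### 3.4 The Bounds are Attained

Fix $k_1+\dots+k_r=n$. Take a constant $e$, distinct unary predicates $a_i$ and distinct propositional atoms $b_j$. Put

$$D_i=\bigvee_{j=1}^{k_i}\big(a_i(e)\wedge b_j\big),\qquad F=\Big(D_1\wedge\bigwedge_{i<r}(A_i\Rightarrow D_{i+1})\Big)\Rightarrow A_r .$$

Here $A_r=a_r(e)$. For $i<r$ we take $A_i=\exists x\,a_i(x)$ in the first-order version. In the propositional version we take $A_i=a_i(e)$ and treat each $a_i(e)$ as a letter.

Let $\Gamma$ contain the conjuncts of the antecedent. From $D_i$ one derives $A_i$ by cases, with $k_i$ axioms. By induction on $i$, using $\Rightarrow L$, every sequent $\Gamma\vdash A_i,\Delta$ has a derivation with $k_1+\dots+k_i$ axioms. So $F$ has a proof with $n$ axioms.

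Now consider any winning strategy. In it, **P** attacks $A_i\Rightarrow D_{i+1}$ only after **O** has asserted $a_i(e)$. In the propositional version this is the formal rule. In the first-order version she could otherwise ask for a witness, and the no-delay rule would require an illegal move from him.

Moreover, she asserts $a_i(e)$ only after a disjunct of $D_i$, and she asserts $D_{i+1}$ only in defence of the $i$-th implication. So a dialogue in which she asserts $a_s(e)$ contains her assertion of a disjunct of each of $D_1,\dots,D_s$.

Given $s\le r$ and $(j_1,\dots,j_s)$ with $1\le j_i\le k_i$, let her play as follows.

- For $i\le s$, she always steers $D_i$ towards its $j_i$-th disjunct.
- She defends the implications numbered below $s$.
- If $s<r$, she counterattacks whenever he asserts $A_s$.

In the propositional version we use only $s=r$.

She never asserts $a_i(e)$ with $i>s$, and she never attacks $A_i$ with $i<s$. So his winning defence must be $a_s(e)$. The resulting dialogue therefore determines $s$ and $(j_1,\dots,j_s)$. This gives $k_1\cdots k_r$ distinct dialogues in the propositional version and $k_1+k_1k_2+\dots+k_1\cdots k_r$ in the first-order version. Choosing the $k_i$ optimally completes the proof of Proposition 1. ∎

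## 4 Textual Entailment

Proposition 1 compares a strategy with a proof of the same formula. For a whole fragment of a language, the formulas with the largest gap might well be easy ones, so that the worst cases of the two methods would still agree. We show that the gap can survive.

Consider the following sentence patterns, with their usual translations.

| Sentence | Formula |
|---|---|
| Every $A$ is a $B$ | $\forall x(A(x)\Rightarrow B(x))$ |
| Every $A$ is a $B$ or a $C$ | $\forall x(A(x)\Rightarrow B(x)\vee C(x))$ |
| No $A$ is a $B$ | $\forall x(A(x)\Rightarrow\neg B(x))$ |
| Every $A$ $r$'s some $B$ | $\forall x(A(x)\Rightarrow\exists y(B(y)\wedge r(x,y)))$ |
| Every $A$ $r$'s only $B$s | $\forall x(A(x)\Rightarrow\forall y(r(x,y)\Rightarrow B(y)))$ |

Here $A,B,C$ are nouns and $r$ is a transitive verb $R$ in either voice. In the active voice (*likes*), $r(x,y)$ is $R(x,y)$. In the passive voice (*is liked by*), it is $R(y,x)$. We write $\bar r$ for the opposite voice. Every pattern has the form $\forall x(A(x)\Rightarrow K(x))$, and we call $A$ its *subject*.

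A *problem* is a formula $H_1\wedge\dots\wedge H_n\Rightarrow H$, where the premises $H_i$ follow these patterns and $H$ has the form *No $Z$ is an $S$*. Since $H$ is true when $\bot$ is, validity is the same whether $\bot$ is read as an atom or as falsity.

**Proposition 2.** *Every valid problem with at most $n$ premises has a GKK proof of height $2^{O(n)}$, and hence of size $2^{2^{O(n)}}$. Over these problems, the worst-case least length and least number of dialogues of a winning strategy are as follows.*

| Verbs | Length | Dialogues |
|---|---|---|
| active only | $2^{\Theta(n)}$ | $2^{2^{\Theta(n)}}$ |
| active and passive | $2^{2^{\Theta(n)}}$ | $2^{2^{2^{\Theta(n)}}}$ |

*The lower bounds in the second row need only two verbs and two passive premises.*

### 4.1 Upper Bounds

We use Pratt's method of type elimination [10]. A *type* is a set of nouns of the problem, so there are at most $2^{3n+2}$ types. A type $\tau'$ is an *$r$-neighbour* of $\tau$ if both of the following hold:

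- for each premise *Every $A$ $r$'s only $B$s* with $A\in\tau$, we have $B\in\tau'$;
- for each premise *Every $A$ $\bar r$'s only $B$s* with $A\in\tau'$, we have $B\in\tau$.

At stage $0$, eliminate the types that violate a premise of one of the first three patterns. At stage $i+1$, eliminate $\tau$ if, for some premise *Every $A$ $r$'s some $B$* with $A\in\tau$, all $r$-neighbours of $\tau$ containing $B$ have already been eliminated. The process stops within $2^{3n+2}$ stages.

The surviving types, if any, form a model of the premises, with verbs interpreted by the neighbour relations. In a valid problem, therefore, every type containing $Z$ and $S$ is eliminated.

**Sequent proofs.** Working from the root, first put all premises, $Z(x_0)$ and $S(x_0)$ on the left, and $\bot$ on the right.

To *examine* a variable $t$, apply $\forall L$ at $t$ and then $\Rightarrow L$ to every premise. Whenever this puts some $\neg B(t)$ on the left, apply $\Rightarrow L$ to it too; its right premise is an axiom. Examination adds $O(n)$ to the height.

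On each remaining branch, let $\tau$ be the set of nouns $A$ such that $A(t)$ is *not* on the right. Then $K(t)$ is on the left for each premise with subject in $\tau$. Moreover, $\tau$ satisfies the premises *No $A$ is a $B$*. We show by induction on $i$ that, if $\tau$ is eliminated by stage $i$, the branch can be closed in further height $O(n(i+1))$.

At stage $0$, some $B(t)$ or $B(t)\vee C(t)$ is on the left with its atoms on the right, and we are done.

At stage $i+1$, the responsible premise yields a new variable $u$ with $B(u)$ and $r(t,u)$ on the left. Examine $u$, obtaining a type $\tau'$ on each branch.

- If $B\notin\tau'$, we have an axiom.
- If $\tau'$ is not an $r$-neighbour of $\tau$, the violated *only* premise closes the branch with one $\forall L$ and one $\Rightarrow L$.
- Otherwise $\tau'$ was eliminated by stage $i$, and the induction hypothesis applies.

Finally, examine $x_0$. On each branch, either its type contains $Z$ and $S$, and is thus eliminated, or we have an axiom. The total height is $O(n2^{3n})$. Proposition 1, with $q\le1$, now gives the upper bounds in the second row.

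**Active verbs.** **P** first makes **O** assert the premises, $Z(x_0)$ and $S(x_0)$. From then on he wins as soon as she asserts $\bot$.

To examine $t$, he uses at $t$ each premise whose subject she has asserted of $t$, and he asks her to resolve any disjunction obtained. He repeats this until no unused premise applies. If she has asserted both $B(t)$ and $\neg B(t)$, he obtains $\bot$. Otherwise, after $O(n)$ moves, the nouns asserted of $t$ form a type that survives stage $0$.

Suppose this type $\tau$ is eliminated at stage $i+1$ through *Every $A$ $R$'s some $B$*. He obtains $B(u)$ and $R(t,u)$ for a new $u$. He applies to $u$ all the *only* premises for $R$ with subject in $\tau$, and then examines $u$. As there are no passive premises, the resulting type is an $R$-neighbour of $\tau$. It contains $B$, so it was eliminated by stage $i$.

Starting at $x_0$, he therefore wins in $O(n2^{3n})$ moves. She has at most two replies at each turn, which gives the bound on the number of dialogues.

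### 4.2 A Text that Counts

Both lower bounds use a standard binary counter. Fix $m\ge1$ and let $h=2^m-1$. Take the following $19m+1$ sentences, where $1\le i\le m$, $b,c\in\{0,1\}$, and $\oplus$ is addition modulo $2$.

(1) Every $Z$ is an $X_i^0$.

(2) Every $S$ is a $C_1^1$.

(3) Every $C_i^c$ is a $T_i^{0,c}$ or a $T_i^{1,c}$.

(4) No $T_i^{b,c}$ is an $X_i^{1-b}$.

(5) Every $T_i^{b,c}$ is a $C_{i+1}^{b\cdot c}$.

(6) Every $T_i^{b,c}$ likes only $X_i^{b\oplus c}$s. Every $T_i^{b,c}$ respects only $X_i^{b\oplus c}$s.

We write *Inner* for $C_{m+1}^0$ and *Last* for $C_{m+1}^1$. The conclusion of both problems below is *No $Z$ is an $S$*.

For $0\le v\le h$, let $b_1,\dots,b_m$ be the binary digits of $v$, least significant first. Let $c_i=b_1\cdots b_{i-1}$, so that $c_1=1$. In a model of (1)–(6), say that an individual *carries* $v$ if it is an $S$ and an $X_i^{b_i}$ for all $i$.

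By induction on $i$, such an individual is a $C_i^{c_i}$ and a $T_i^{b_i,c_i}$. So it is a Last if $v=h$. If $v<h$, it is an Inner, and every $S$ that it likes or respects carries $v+1$. Anything that is both a $Z$ and an $S$ carries $0$.

We also use a particular model $\mathcal T$ of (1)–(6). Its domain consists of the binary words of length at most $h$. A word $w$ of length less than $h$ likes just $w0$ and respects just $w1$, and the other words like and respect nothing. Everything is an $S$, and only the empty word is a $Z$. The other nouns true of $w$ are the $X_i^{b_i}$, $C_i^{c_i}$ and $T_i^{b_i,c_i}$ associated with $v=|w|$.

### 4.3 First Example: Two Passive Sentences

Add the following eight sentences to (1)–(6).

(7) Every Inner likes some $S$.

(8) Every $D$ is liked only by $E$s.

(9) Every $E$ respects some $S$.

(10) Every $D$ is respected only by $D$s.

(11) Every Last is a $U$ or a $V$.

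(12) Every $U$ is a $D$. Every $V$ is a $D$.

(13) No $Z$ is a $D$.

To see that the problem is valid, we show by downward induction on $v$ that anything carrying $v$ is a $D$. For $v=h$, use (11) and (12). For $v<h$, the individual likes a $D$ by (7), so it is an $E$ by (8). It then respects a $D$ by (9), so it is a $D$ by (10). The case $v=0$ and (13) give the conclusion.

**Lemma 4.** *Every winning strategy for this problem has length at least $2^h$ and at least $2^{2^h}$ dialogues.*

*Proof.* Expand $\mathcal T$ by making $D$ true of everything, $E$ true of the words shorter than $h$, and both $U$ and $V$ true of the words of length $h$. All premises except (13) then hold.

For each function $g:\{0,1\}^h\to\{U,V\}$ we describe an opponent. She gives an *address* to each variable that she introduces.

- The variable with which she attacks the conclusion gets the empty word.
- A witness for (7), at a variable with address $w$, gets $w0$.
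- A witness for (9), at a variable with address $w$, gets $w1$.

She resolves (3) according to $\mathcal T$ and (11) according to $g$. She has no other choices, since all the antecedents that **P** can attack are atomic.

By the formal rule, she asserts the consequent of one of her implications only after asserting its antecedent. Induction on the game then shows that her behaviour is well defined, and that every atom other than $\bot$ that she asserts concerns addressed variables and is true of their addresses in $\mathcal T$.

Call a word of length $h$ *visited* once she has resolved (11) for a variable with that address. We prove the following by induction on the game, for $t$ with address $w$.

- When she asserts $E(t)$, all words of length $h$ extending $w0$ have been visited.
- When she asserts $D(t)$, all words of length $h$ extending $w$ have been visited.

The atom $E(t)$ can only come from (8). She has then asserted $D(u)$ and that $t$ likes $u$, for some $u$. This $u$ has address $w0$, so the induction hypothesis applies.

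If $D(t)$ comes from (12), then $w$ has length $h$ and has been visited. Otherwise it comes from (10). She has then asserted $D(u)$ and that $t$ respects $u$, where $u$ has address $w1$. The latter atom can only come from (9), so she has also asserted $E(t)$. The induction hypothesis covers the extensions of both $w0$ and $w1$.

The only atomic defence available to **P** is $\bot$, which she must assert first. It cannot come from (4), because the two atoms required are not both true in $\mathcal T$. So it comes from (13), and she has asserted $D(t)$ for a variable whose address is empty.

All $2^h$ words of length $h$ have therefore been visited. The dialogue has at least $2^h$ moves, and it determines $g$. ∎

This problem has $19m+9$ premises, which gives the lower bounds in the second row. With $m=7$, a text of 142 short sentences lets **O** hold out for at least $2^{127}$ moves against any proponent.

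### 4.4 Second Example: Active Verbs Only

Add instead the following sentences to (1)–(6).

(14) Every Inner is a $U$ or a $V$.

(15) Every $U$ likes some $S$. Every $V$ likes some $S$.

(16) No Last is an $S$.

An individual carrying $0$ would start a chain of individuals carrying $1,\dots,h$, contrary to (16). So the problem is valid.

Expand $\mathcal T$ by making $U$ and $V$ true of the words shorter than $h$. Only (16) fails. For $g:\{0,\dots,h-1\}\to\{U,V\}$, let **O** play as before, except that at address $w$ she resolves (14) by $g(|w|)$ and gives witnesses for (15) the address $w0$.

Her atoms other than $\bot$ are again true in $\mathcal T$. So $\bot$ can only come from (16), at an address of length $h$. A variable with such an address exists only after she has resolved (14) at every length below $h$. The dialogue thus has at least $h$ moves and determines $g$, so there are at least $2^h$ dialogues.

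This gives the lower bounds in the first row and concludes the proof of Proposition 2. ∎

## 5 Conclusion

The completeness theorem of [3] can be strengthened to give at most $G(n)$ dialogues from a proof with $n$ axioms, and this number cannot be lowered for any $n$. The length of the dialogues can be kept linear in the size of the proof when existential blocks are bounded. By Proposition 2, it cannot be kept polynomial in the height of the proof, even for very simple English sentences.

The lower bounds of Section 4 use the formal rule, but neither the no-delay rule nor the ban on repeated defences. In the sequent calculus one can reason by cases on whether a noun applies to an individual. In a dialogue, **P** has to wait until **O** concedes the noun, and a passive sentence can make that concession depend on individuals she has not yet introduced.

These bounds concern the translations displayed in Section 4, and logically equivalent translations may behave differently. If dialogues are to model how speakers justify an entailment, it would be useful to know which natural choices of semantic lexicon avoid the additional exponential.

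## References

1. C. Alrabbaa, S. Borgwardt, P. Koopmann, A. Kovtunova. Explaining ontology-mediated query answers using proofs over universal models (technical report). arXiv:2208.14381 (2022).
2. F. Aschieri. Game semantics and the geometry of backtracking: a new complexity analysis of interaction. arXiv:1511.06260 (2015).
3. D. Catta, R. Moot, C. Retoré. Logical semantics, dialogical argumentation, and textual entailment. arXiv:2008.07138 (2020).
4. P. Clairambault. Estimation of the length of interactions in arena game semantics. arXiv:1112.3053 (2011).
5. Y. Forster, D. Kirst, D. Wehr. Completeness theorems for first-order logic analysed in constructive type theory (extended version). arXiv:2006.04399 (2020).
6. H. Herbelin. *Séquents qu'on calcule*. PhD thesis, Université Paris 7 (1995).
7. C. Liang, D. Miller. Focusing and polarization in intuitionistic logic. arXiv:0708.2252 (2007).
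8. J. W. Moon, L. Moser. On cliques in graphs. *Israel Journal of Mathematics* 3, 23–28 (1965).
9. B. Motik, R. Shearer, I. Horrocks. Hypertableau reasoning for description logics. *Journal of Artificial Intelligence Research* 36, 165–228 (2009).
10. V. R. Pratt. Models of program logics. In *Proceedings of FOCS* (1979).
11. C. Wernhard. Range-restricted and Horn interpolation through clausal tableaux. In *Proceedings of TABLEAUX* (2023).
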